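# Limits of multiplicative weights in sum-of-norms clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-norms clustering with multiplicative weights attaches one positive weight to each data point. Jiang and Vavasis found by experiment that weights chosen with knowledge of the true clusters improve recovery, and they asked for a systematic way to choose them. We prove lower bounds that hold for all choices of weights.

First, choosing weights is NP-hard even when the true labels are supplied. Given two linearly separable classes that some weights recover exactly, it is NP-hard to find weights with Rand index above $1/2+\epsilon$. Putting all points in one cluster already scores $1/2-o(1)$.

Second, we find sharp thresholds for the best weights on Gaussian mixtures in $\mathbb R^d$. For $K$ equidistant unit-variance components and $e^{o(d)}$ samples, the critical separation is $\sqrt{2(K^2-1)d}$. For two components at constant separation, the critical sample size is $e^{\Theta(d^2)}$, and we determine the constant in the exponent.

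**keywords:** Sum-of-norms clustering, multiplicative weights, hardness of approximation, Rand index, mixture of Gaussians, sharp threshold

## 1 Introduction

Clustering asks for a partition of points $a_1,\ldots,a_n\in\mathbb R^d$ into groups of nearby points. Sum-of-norms clustering, due to Pelckmans et al. [16], Hocking et al. [9] and Lindsten et al. [13], obtains the partition from a convex problem. Its version with multiplicative weights $r_1,\ldots,r_n>0$ and parameter $\lambda>0$ is

$$
\min_{x_1,\ldots,x_n\in\mathbb R^d}\ \frac12\sum_{i=1}^n r_i\|x_i-a_i\|^2+\lambda\sum_{i<j}r_ir_j\|x_i-x_j\|. \tag{1}
$$

Points $i$ and $j$ share a cluster when $x_i=x_j$ at the optimizer.

Multiplicative weights keep the main structural properties of unit weights. The clusters form a hierarchy in $\lambda$ [4], and Jiang and Vavasis [11] showed how to certify them from an approximate solution. Their experiments also indicate that suitable weights recover a mixture of Gaussians on which unit weights fail. Those weights were built from the true distribution. They suspected that good weights can be produced systematically, and they asked whether better weights exist for half-moon data.

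This paper determines how much can be gained from the weights, and whether the gain can be found efficiently. There are three main results.

1. **Weight generation is hard.** For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish labeled data on which some weights have Rand index $1$ from labeled data on which all weights have Rand index at most $1/2+\epsilon$ (Theorem 4.1).

2. **In high dimension the gain is small.** When $\log n=o(d)$, we find the threshold for recovering $K$ Gaussians with any arrangement of means (Theorem 5.1). Above it, a label-free rule recovers every point. Below it, no weights place even three points from each component in $K$ different clusters. For two balanced components, the best weights lower the required separation from $\sqrt{8d}$ to $\sqrt{6d}$.

3. **With very many samples the gain is large.** For two Gaussians we bound the fraction that any weights can recover, and show that the bound is attained when $\log n$ is large compared with $d$ (Theorem 6.1). In fixed dimension this fraction tends to the accuracy of the Bayes classifier. The weights that attain it sit on the most extreme points of the sample.

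Section 2 reviews earlier work, and Section 3 collects the conditions on clusters that the proofs use. The three results are proved in Sections 4, 5 and 6, and Section 6.3 treats half-moon data. Section 7 lists what remains open.

## 2 Related work

Chiquet et al. [4] proved that multiplicative weights give a hierarchy. Their argument contains a subgradient characterization of clusters, which was isolated by Jiang, Vavasis and Zhai [12] and underlies the certificate of [11]. Sufficient conditions for recovery were given by Panahi et al. [15], by Sun et al. [18] and in [12].

The closest negative results are the following. Nguyen and Mamitsuka [14] showed that unit-weight clusters lie in disjoint balls about their centroids. Dunlap and Mourrat [6] developed the theory for a general measure, which covers any fixed choice of multiplicative weights. They proved that uniformly weighted samples from two nearby balls are not separated. They also gave a nonuniform density on a ball that fuses as early as its radius permits.

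These results concern given weights, and the disjoint-ball property alone does not yield our bounds. Whether two labeled classes lie in disjoint balls is just a question of linear separability, and all our hard instances are linearly separable. To our knowledge, neither the complexity of choosing the weights in (1) nor the recovery threshold of the best weights was known.

Ackerman et al. [1] study how the output of other clustering methods responds to point weights. Stronger recovery is possible outside the family (1), through distance-dependent pair weights [5] or by re-embedding the data [10]. Our bounds do not apply to those methods.

Our reduction borrows two ideas. One is that maximizing a norm over a polytope can enforce integrality, as in Bodlaender et al. [3]. The other comes from Guruswami and Raghavendra [8], who prove hardness of learning halfspaces with noise. They amplify linear equations using four-wise independent signs and turn each equation into two nearly coincident inequalities. In our setting a perfect halfspace always exists, and the hardness comes from the restrictions that (1) places on the center and radius of a cluster.

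## 3 Conditions on clustering

Replacing $r_i$ by $\lambda r_i$ and $\lambda$ by $1$ multiplies the objective by $\lambda$. We therefore **fix $\lambda=1$**, so a statement about all weights also covers all $\lambda$. Scaling the data and the weights by a common factor leaves the clusters unchanged. Data points need not be distinct.

A vector $x$ is optimal for (1) if and only if there are vectors $q_{ij}=-q_{ji}$ of norm at most $1$ such that

$$
a_i-x_i=\sum_j r_jq_{ij}\quad\text{for all } i,\qquad q_{ij}=\frac{x_i-x_j}{\|x_i-x_j\|}\quad\text{if }x_i\ne x_j. \tag{2}
$$

Write $B(c,\rho)$ for the closed ball with center $c$ and radius $\rho$. For a nonempty set $C$ of points, define

$$
\rho(C)=\sum_{i\in C}r_i,\qquad c(C)=\frac1{\rho(C)}\sum_{i\in C}r_ia_i,\qquad B(C)=B(c(C),\rho(C)).
$$

Following [6], call $C$ *cohesive* if there are vectors $q_{ij}=-q_{ji}$ of norm at most $1$ with

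$$
a_i-c(C)=\sum_{j\in C}r_jq_{ij}\quad\text{for all }i\in C. \tag{3}
$$

This condition involves only the points and weights of $C$. To *merge* $C$ is to replace it by the single point $c(C)$ with weight $\rho(C)$. An instance is *shattered* if all its clusters are singletons.

The first two lemmas are essentially known [4, 6, 12, 14]. Appendix A gives short proofs in our notation.

**Lemma 3.1.**

(a) Every cluster is cohesive.

(b) Suppose some disjoint cohesive sets are merged. The optimizer of the original instance is obtained from that of the merged instance by giving each point the value of the point that replaced it. In particular, every cohesive set lies in one cluster.

Thus an instance is shattered exactly when it has no cohesive set of two or more points.

**Lemma 3.2.**

(a) If $\rho(C)$ is at least the diameter of $C$, then $C$ is cohesive.

(b) If $C$ is cohesive, then $\|a_i-c(C)\|\le\rho(C)-r_i$ for all $i\in C$. Moreover, with $p_i=r_i/\rho(C)$,

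$$
\sum_{i,j\in C}p_ip_j\|a_i-a_j\|^2\le\rho(C)\sum_{i,j\in C}p_ip_j\|a_i-a_j\|. \tag{4}
$$

In particular, if $|C|\ge2$, then $\rho(C)$ is at least the smallest distance between two points of $C$.

(c) The balls of distinct clusters are disjoint. Hence a cluster consists of exactly the data points in its ball.

By (a) and (b), a two-point instance is shattered if and only if the balls $B(a_1,r_1)$ and $B(a_2,r_2)$ are disjoint. The next lemma compares larger instances.

**Lemma 3.3.** Let $L$ be a linear map with $\|L\|\le\kappa$, where $\kappa>0$. Suppose the points $Lb_k$ with weights $\rho_k$ are shattered. Then the points $b_k$ are shattered for any weights $0<r_k\le\rho_k/\kappa$.

*Proof.* Suppose the points $b_k$, $k\in S$, are cohesive with vectors $q_{kl}$, where $|S|\ge2$. The vectors $Lq_{kl}/\kappa$ show that the points $Lb_k$, $k\in S$, are cohesive with weights $\kappa r_k$.

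In the shattered instance, split each point into two coincident copies of weights $\kappa r_k$ and $\rho_k-\kappa r_k$, dropping the second if its weight is zero. Coincident copies are cohesive. By Lemma 3.1(b), copies of different points lie in different clusters. But the first copies indexed by $S$ form a cohesive set, which is a contradiction. ∎

All our constructions put nearly all the weight on a few points, which we call anchors.

**Lemma 3.4.** Let $A_1,\ldots,A_K$ be disjoint sets of data points, weighted so that each is cohesive. Suppose the $K$ points $c(A_k)$ with weights $\rho(A_k)$ are shattered. Give every other data point weight $\tau$. For all sufficiently small $\tau>0$ there are $K$ distinct clusters, the $k$th of which contains every data point in $B(A_k)$.

*Proof.* Merge each $A_k$. The balls $B(A_k)$ are disjoint by Lemma 3.2(c), so $B(A_k)$ contains no point of another $A_l$. A point of weight $\tau$ in $B(A_k)$ forms a cohesive pair with $c(A_k)$ by Lemma 3.2(a). It therefore lies in the cluster of $A_k$.

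Now apply (2) at the $K$ merged points. Their values solve the $K$-point problem in which each $c(A_k)$ has been moved by at most $n\tau$. The optimizer is a proximal map of the data, so it is continuous in the data. The $K$ values are therefore distinct for small $\tau$. ∎

## 4 Hardness of weight generation

The Rand index of a clustering against given classes is the fraction of pairs on which the two partitions agree, meaning that the pair is together in both or apart in both. A variant of it is the measure of recovery in [11].

**Theorem 4.1.** Fix $\epsilon\in(0,1/2)$. Consider $n$ points with integer coordinates bounded by a polynomial in $n$, labeled as two linearly separable classes of equal size. It is NP-hard to distinguish between the following cases.

(i) For some weights, the clusters of (1) are exactly the two classes.

(ii) For all weights, the Rand index is at most $1/2+\epsilon$.

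Moreover, unless P = NP, no polynomial-time algorithm finds weights with Rand index above $1/2+\epsilon$ on every labeled input of type (i).

The constant $1/2$ cannot be lowered, since a single cluster has Rand index $1/2-1/(2n-2)$.

The idea is as follows. A cluster whose weight is spread over the vertices of a regular simplex has radius at least the edge length, by (4). We force the boundary of its ball to pass near the origin, so its center must be far from the origin. Pairs of oppositely labeled points near the origin then impose linear equations on the center.

### 4.1 Construction

We reduce from one-in-three satisfiability, which is NP-complete [17]. An instance with $k\ge3$ variables is written as

$$
M\xi=\mathbf 1,\qquad \xi\in\{0,1\}^{2k}, \tag{5}
$$

where $\xi$ lists the truth values of the literals. The matrix $M\in\{0,1\}^{D\times2k}$ has a row with two ones for each variable and a row with three ones for each clause. We may assume $D>k$. Every solution has exactly $k$ ones.

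We work in the orthogonal sum $\mathbb R^{2k}\oplus\mathbb R^{k(2k-1)+1}\oplus\mathbb R^D$. Let $e_i$ and $f_l$ be the standard basis vectors of the first and third summands. Let $h$ be the vector in the second summand with $k(2k-1)$ entries $1/k$ and one entry $1/(10k)$. Then

$$
\|h\|^2=2-\frac1k+\frac1{100k^2}\in[3/2,2].
$$

Define

$$
v_i=e_i+h\quad(1\le i\le 2k),\qquad w_l=f_l+\sum_{i}\Big(M_{li}-\frac1k\Big)e_i\quad(1\le l\le D).
$$

We have $w_l\perp h$ and $\|w_l\|\le3$. Every probability vector $p\in\mathbb R^{2k}$ satisfies

$$
\Big\|\sum_ip_iv_i\Big\|^2=\|p\|^2+\|h\|^2,\qquad \Big\langle w_l,\sum_ip_iv_i\Big\rangle=(Mp)_l-\frac1k. \tag{6}
$$

Let $\Omega$ be a multiset of vectors in $\{-1,1\}^D$ such that any four coordinates of a uniformly chosen element are independent uniform signs. Such a multiset can be constructed in time polynomial in $D$ [2]. For $\sigma\in\Omega$ put $w(\sigma)=\sum_l\sigma_lw_l$. Then $1\le\|w(\sigma)\|\le3D$, where the lower bound comes from the third summand.

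Fix an integer $T$ with $(11/12)^T\le\epsilon/2$. Put $S=\lceil4/\epsilon\rceil D$ and $\Gamma=3DST$. For each index

$$
j=(\sigma^1,\ldots,\sigma^T,s_1,\ldots,s_T)\in\Omega^T\times\{1,\ldots,S\}^T
$$

define

$$
y_j=\frac\delta\Gamma\sum_{t=1}^Ts_t\,w(\sigma^t),
$$

where $\delta>0$ is chosen below. There are $J=(|\Omega|S)^T$ indices. Each $y_j$ is orthogonal to $h$ and has norm at most $\delta$. The two classes are

$$
\text{positive: all } v_i\text{ and all }y_j+\delta^2h;\qquad\text{negative: all } -v_i\text{ and all }y_j-\delta^2h.
$$

We call the points $\pm v_i$ *vertices* and the points $y_j\pm\delta^2h$ the *twins* of index $j$. There are $n=4k+2J$ points, and the hyperplane $h^\perp$ strictly separates the classes.

The numbers $S,\Gamma,J$ are polynomial in $D$ and do not depend on $\delta$. We write $O^*(\delta)$ for a quantity whose size is at most $\delta$ times a polynomial in $D$, where the polynomial depends only on $\epsilon$. The proofs use a fixed number of such bounds. We take $1/\delta$ to be a fixed power of $D$, large enough for all of them.

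### 4.2 From a solution to weights

**Lemma 4.2.** If (5) has a solution, then some weights recover the two classes exactly.

*Proof.* Let $\xi$ be a solution, and put $c=\frac1k\sum_i\xi_iv_i$. By (6), $\|c\|^2=2+1/(100k^2)$ and $c$ is orthogonal to every $y_j$. Define $\rho>0$ by $\rho^2=\|c\|^2-\delta^2$, so that $\rho\ge\sqrt2$.

Let $A_\pm=\{\pm v_i:\xi_i=1\}$, and give each of these points weight $\rho/k$. Both sets have diameter $\sqrt2$, so both are cohesive. Their balls $B(\pm c,\rho)$ are disjoint.

Every $v_i$ is within $\sqrt2$ of $c$, by convexity. For a positive twin,

$$
\|y_j+\delta^2h-c\|^2=\|c\|^2+\|y_j\|^2+\delta^4\|h\|^2-2\delta^2\|h\|^2\le\|c\|^2+\delta^2+2\delta^4-3\delta^2\le\rho^2.
$$

Thus $B(c,\rho)$ contains the positive class. The same calculation shows that $B(-c,\rho)$ contains the negative class. Apply Lemma 3.4. ∎

### 4.3 From weights to a solution

In this subsection we fix weights whose Rand index exceeds $1/2+\epsilon$. A cluster *splits* an index $j$ if it contains exactly one twin of index $j$.

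**Lemma 4.3.** Some cluster splits more than $\epsilon J$ indices.

*Proof.* Let $b(C)$ be the number of positive points in $C$ minus the number of negative points. The number of pairs on which the clusters and the classes agree is

$$
\frac{n^2}4+\frac12\Big(\sum_Cb(C)^2-n\Big).
$$

If $|b(C)|\le\epsilon n$ for all clusters, then $\sum_Cb(C)^2\le\epsilon n^2$. The Rand index is then at most

$$
\frac{(1/2+\epsilon)n^2-n}{n^2-n}\le\frac12+\epsilon.
$$

Hence some cluster has $|b(C)|>\epsilon n\ge2\epsilon J$. The vertices contribute at most $2k\le\epsilon J$ to $|b(C)|$, and unsplit indices contribute nothing. ∎

Let $C$ be such a cluster, with ball $B(c,\rho)$. All data points have norm at most $\sqrt3$, so $\|c\|\le\sqrt3$. Twins have norm at most $2\delta$. By Lemma 3.2(c), one twin lies in the ball and another lies outside it. Therefore

$$
\big|\rho-\|c\|\big|\le2\delta. \tag{7}
$$

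**Lemma 4.4.** We have $\rho\ge1/(8\Gamma^2)$, and $\langle c,w_l\rangle=O^*(\delta)$ for every $l$.

*Proof.* Put $\varphi(y)=\|y-c\|^2-\rho^2$. Then

$$
\varphi(y_j\pm\delta^2h)=\varphi(y_j)+\delta^4\|h\|^2\mp2\delta^2\langle c,h\rangle.
$$

If $j$ is split, zero lies between these two values. Hence

$$
|\varphi(y_j)|\le E:=\delta^2(3\|c\|+2\delta^2)\le6\delta^2. \tag{8}
$$

Let $u\in\mathbb R^D$ have entries $u_l=\langle c,w_l\rangle$, so that $\langle c,w(\sigma)\rangle=\langle u,\sigma\rangle$. Call $\sigma$ *good* if $\langle u,\sigma\rangle^2\ge\|u\|^2/2$. Over $\Omega$, the variable $\langle u,\sigma\rangle$ has second moment $\|u\|^2$ and fourth moment at most $3\|u\|^4$. By the Paley–Zygmund inequality, at least $1/12$ of $\Omega$ is good.

At most $\epsilon J/2$ indices have no good $\sigma^t$. Partition the other indices into *lines* of $S$ indices, by varying $s_t$ at the first good position $t$ and fixing everything else. If each line had at most two split indices, there would be at most $\epsilon J/2+2J/S\le\epsilon J$ in total. So some line has three.

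On that line, $y_j=\bar y+s(\delta/\Gamma)w$, where $\|\bar y\|\le\delta$ and $w=w(\sigma)$ for a good $\sigma$. Thus $\varphi(y_j)=\alpha s^2+\beta s+\gamma$, with

$$
\alpha=\frac{\delta^2}{\Gamma^2}\|w\|^2,\qquad\beta=\frac{2\delta}\Gamma\langle\bar y-c,w\rangle.
$$

By (8), this quadratic has absolute value at most $E$ at three distinct integers in $[1,S]$. Its second divided difference gives $\alpha\le2E$. A first divided difference then gives $|\beta|\le2E+2S\alpha\le6SE$.

The bound on $\alpha$ implies $1/\Gamma^2\le6\|c\|+4\delta^2$. Together with (7), this gives $\rho\ge1/(8\Gamma^2)$. The bound on $\beta$ gives

$$
\frac{\|u\|}{\sqrt2}\le|\langle c,w\rangle|\le3D\delta+18S\Gamma\delta=O^*(\delta).\qquad∎
$$

**Lemma 4.5.** Take the weights of $v_1,\ldots,v_{2k}$, rescale them to have sum $k$, and round to the nearest integers. Do the same with $-v_1,\ldots,-v_{2k}$. One of the two resulting vectors solves (5).

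*Proof.* **The twins carry little weight.** If $a_i$ is a twin in $C$, then Lemma 3.2(b) and (7) give

$$
r_i\le\rho-\|a_i-c\|\le4\delta.
$$

By Lemma 4.4, the twins carry a fraction at most $8J\delta/\rho=O^*(\delta)$ of the weight of $C$. In particular, $C$ contains a vertex.

**The vertices in $C$ have one sign.** A vertex $v\in C$ satisfies

$$
2\langle c,v\rangle\ge\|v\|^2+\|c\|^2-\rho^2\ge\frac52-O^*(\delta)>2.
$$

If $C$ contained both $v_i$ and $-v_{i'}$, we would have $\langle c,e_i-e_{i'}\rangle>2$. However, $\langle a,e_i-e_{i'}\rangle\le1$ for every data point $a$, and $c$ is a convex combination of data points. We assume that the vertices in $C$ are positive. In the other case, replace $c$ by $-c$ below.

**The weights nearly satisfy the equations.** Let $p\in\mathbb R^{2k}$ be the probability vector proportional to the weights of the vertices in $C$, with $p_i=0$ if $v_i\notin C$. Then $c=\sum_ip_iv_i+O^*(\delta)$. From (6), (7) and Lemma 4.4,

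$$
Mp=\frac1k\mathbf 1+O^*(\delta),\qquad\rho^2=\|p\|^2+\|h\|^2+O^*(\delta). \tag{9}
$$

The variable rows of $M$ give $p_i\le1/k+O^*(\delta)$. Hence $\|p\|^2\le\max_ip_i\le1/2$.

**Cohesion forces integrality.** Distinct positive vertices are $\sqrt2$ apart, and the terms of (4) that involve twins contribute $O^*(\delta)$. Thus (4) becomes

$$
2(1-\|p\|^2)\le\sqrt2\,\rho\,(1-\|p\|^2)+O^*(\delta).
$$

It follows that $\rho^2\ge2-O^*(\delta)$. By (9),

$$
\|p\|^2\ge\frac1k-\frac1{100k^2}-O^*(\delta).
$$

Put $\xi=kp$. Then

$$
\sum_i\xi_i(1-\xi_i)=k-k^2\|p\|^2\le\frac1{100}+O^*(\delta).
$$

Since $0\le\xi_i\le1+O^*(\delta)$, every summand is at least $-O^*(\delta)$. So every summand is at most $1/50$, and each $\xi_i$ is within $1/25$ of $0$ or $1$. Let $\hat\xi$ be the rounded vector. Each entry of $M\hat\xi$ is an integer within $3/25+O^*(\delta)$ of $1$. Hence $\hat\xi$ solves (5).

Finally, every $i$ satisfies

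$$
\|v_i-c\|^2=1-2p_i+\|p\|^2+O^*(\delta)\le\frac32+O^*(\delta)<\rho^2.
$$

So $C$ contains all positive vertices, and $\hat\xi$ is the vector described in the lemma. ∎

### 4.4 Proof of Theorem 4.1

*Proof.* Multiply the data by $10k\Gamma/\delta^2$. The coordinates become integers bounded by a polynomial in $D$, and $D\le n$. The construction takes polynomial time.

If (5) is solvable, Lemma 4.2 gives case (i). If it is not, Lemma 4.5 gives case (ii). Lemma 4.5 also converts any weights with Rand index above $1/2+\epsilon$ into a solution of (5) in polynomial time, without solving (1). This proves the last assertion. ∎

## 5 Mixtures of Gaussians in high dimension

We now turn to random data. The weights may depend on the whole sample and on its labels, with no limit on computation. "With high probability" means with probability tending to one.

Fix $K\ge2$ and points $m_1,\ldots,m_K\in\mathbb R^K\subseteq\mathbb R^d$. The sample consists of components $G_1,\ldots,G_K$ of arbitrary sizes, each at least three. The points are independent, and those in $G_k$ have law $N(\mu_k,I_d)$, where $\|\mu_k/\sqrt d-m_k\|\to0$.

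The threshold is expressed through the $K$ points

$$
b_k=(m_k,e_k)\in\mathbb R^K\oplus\mathbb R^K.
$$

Let $\Lambda$ be their first fusion value, that is, the supremum of all $\rho$ for which they are shattered with every weight equal to $\rho$. By Lemma 3.3, they are shattered for all $\rho<\Lambda$.

**Theorem 5.1.** Let $d\to\infty$ with $\log n=o(d)$.

(a) If $\Lambda>\sqrt2$, then with high probability there are weights whose clusters are exactly $G_1,\ldots,G_K$.

(b) If $\Lambda<\sqrt2$, then with high probability no weights produce distinct clusters $C_1,\ldots,C_K$ with $|C_k\cap G_k|\ge3$ for all $k$.

*Proof.* Divide the data by $\sqrt d$, and write $a_i=m_k+g_i$ for $i\in G_k$. Let $\Pi$ be the projection onto $\mathbb R^K$. By Bernstein's inequality and a union bound over $O(n^2)$ events, with high probability

$$
\langle g_i,g_j\rangle=\mathbf 1_{\{i=j\}}+o(1),\qquad\|\Pi g_i\|=o(1), \tag{10}
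$$

uniformly in $i$ and $j$. The rest of the proof is deterministic, and its error terms do not depend on the weights.

**Part (a).** Choose one anchor $i_k\in G_k$ for each $k$, and fix $\rho\in(\sqrt2,\Lambda)$. By (10), the linear map $(m,s)\mapsto m+\sum_ks_kg_{i_k}$ changes norms by a factor $1+o(1)$. It therefore has a left inverse $L$ of norm $1+o(1)$, and $La_{i_k}=b_k$.

By Lemma 3.3, the anchors with weight $\rho$ are shattered. Every point of $G_k$ is within $\sqrt2+o(1)<\rho$ of its anchor. Lemma 3.4 finishes the proof.

**Part (b).** Suppose such clusters exist, with balls $B(c_k,\rho_k)$. All distances between data points are at least $\sqrt2-o(1)$. Lemma 3.2(b) gives

$$
\rho_k\ge\sqrt2-o(1). \tag{11}
$$

For $j\in C_k$ put $p_j=r_j/\rho_k$. By (10), $\langle c_k,g_j\rangle$ equals $p_j+o(1)$ if $j\in C_k$, and equals $o(1)$ otherwise.

We claim that $C_k\subseteq G_k$. Suppose instead that $i\in C_k\cap G_l$ with $l\ne k$. We show that the point

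$$
y=a_i-\tfrac12g_i=m_l+\tfrac12g_i
$$

lies in both $B(c_k,\rho_k)$ and $B(c_l,\rho_l)$.

If $p_i\ge1/2$, then (11) gives $\|y-a_i\|=1/2+o(1)<r_i$. In that case $y\in B(c_k,\rho_k)$ by Lemma 3.2(b). If $p_i<1/2$, the same conclusion follows from

$$
\|y-c_k\|^2=\|a_i-c_k\|^2-(1-p_i)+\tfrac14+o(1)<\rho_k^2.
$$

Since $|C_l\cap G_l|\ge3$, some $j\in C_l\cap G_l$ has $p_j\le1/3$. Since $i\notin C_l$, we have

$$
\begin{aligned}
\|y-c_l\|^2&=\|m_l-c_l\|^2+\tfrac14+o(1),\\
\rho_l^2\ge\|a_j-c_l\|^2&=\|m_l-c_l\|^2+1-2p_j+o(1).
\end{aligned}
$$

As $1-2p_j\ge1/3$, we get $y\in B(c_l,\rho_l)$. This contradicts Lemma 3.2(c) and proves the claim.

Consequently $c_k=m_k+\bar g_k$, where $\bar g_k$ is a convex combination of the $g_i$ with $i\in G_k$. By (10),

$$
\|\bar g_k\|\le1+o(1),\qquad\|\Pi\bar g_k\|=o(1),\qquad\langle\bar g_k,\bar g_l\rangle=o(1)\quad(k\ne l).
$$

The linear map $L(m,s)=m+\sum_ks_k\bar g_k$ thus has norm at most $1+o(1)$, and $Lb_k=c_k$.

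Merging all clusters gives a shattered instance, so its subset $c_1,\ldots,c_K$ with weights $\rho_1,\ldots,\rho_K$ is shattered. By (11) and Lemma 3.3, the points $b_k$ are shattered with common weight $\sqrt2-o(1)$. This contradicts $\Lambda<\sqrt2$. ∎

The anchors in (a) can be chosen without labels. Lemma 3.2(a) gives $\|b_k-b_l\|\ge2\Lambda$, so distances between components exceed $2\sqrt2-o(1)$. Distances within a component are $\sqrt2+o(1)$. The first $K$ points of a farthest-first traversal [7] therefore come from different components.

**Corollary 5.2.** If the means are at mutual distance $\Delta$, the threshold of Theorem 5.1 is

$$
\Delta=\sqrt{2(K^2-1)d}.
$$

If the components have a common size tending to infinity, the threshold for exact recovery with equal weights is $\Delta=\sqrt{2K^2d}$.

*Proof.* Let $x=\lim\Delta/\sqrt d$. The points $b_k$ form a regular simplex with edge length $\sqrt{x^2+2}$. By Lemma 3.2, a set of at least two of them is cohesive exactly when its total weight is at least this length. Thus $\Lambda=\sqrt{x^2+2}/K$, which equals $\sqrt2$ when $x^2=2(K^2-1)$.

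With equal weights, let $\rho$ be the total weight of each rescaled component. By (10) and Lemma 3.2, the components become cohesive at $\rho=\sqrt2+o(1)$. Their centroids are $m_k+o(1)$, and these stop being shattered at $\rho=x/K+o(1)$. By Lemma 3.1, exact recovery means that the components are cohesive and their centroids are shattered. The threshold is therefore $x=K\sqrt2$. ∎

For balanced equidistant components, the best weights thus multiply the required separation by exactly $\sqrt{1-1/K^2}$.

## 6 Two components with many samples

Let the components $G_+$ and $G_-$ have $N$ independent points each. Weights *recover a fraction $\theta$* if they produce distinct clusters $C_+$ and $C_-$ with $|C_\pm\cap G_\pm|\ge\theta N$.

In Sections 6.1 and 6.2, the points of $G_\pm$ are Gaussian with covariance $I_d$ and mean $\pm\frac\Delta2e$, where $e$ is a unit vector. Both $d$ and $\Delta$ may depend on $N$. Let $\Phi$ be the standard normal distribution function, and put

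$$
t=\sqrt{2\log N},\qquad R=t+\frac\Delta2,\qquad z=\frac{R^2-t^2-d}{\sqrt{2d+4t^2}}=\frac{\Delta t+\Delta^2/4-d}{\sqrt{2d+4t^2}}.
$$

**Theorem 6.1.** Fix $\theta\in(1/2,1)$, and let $N\to\infty$ with $d=o(N)$.

(a) If $\limsup\Phi(z)<\theta$, then with high probability no weights recover a fraction $\theta$.

(b) Suppose $\liminf\Phi(z)>\theta$, $d=O(\log N)$ and $\liminf R^2/(2d)>1$. Then with high probability some weights recover a fraction $\theta$. They are determined by the unlabeled data and the direction $e$.

Since $z>0$ means $R^2>t^2+d$, the last two hypotheses of (b) follow from the first whenever $\limsup d/(2\log N)<1$. In that whole range, $\Phi(z)$ is the sharp threshold for fractions above $1/2$.

### 6.1 Proof of Theorem 6.1

We use the following normal approximation, proved in Appendix B.

**Lemma 6.2.** Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\|w\|=s$. As $s\to\infty$, uniformly in $d$ and $\kappa\in\mathbb R$,

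$$
\mathbb P\big(\|g-w\|^2\le s^2+\kappa\big)=\Phi\Big(\frac{\kappa-d}{\sqrt{2d+4s^2}}\Big)+o(1).
$$

*Proof of Theorem 6.1.* Two events hold with high probability. First, $|\langle a_i,e\rangle|\le R$ for all $i$, since $N(1-\Phi(t))\le1/t$. Second, the fraction of $G_\pm$ in each ball is within $o(1)$ of its expectation, uniformly over all balls. The second statement is the Vapnik–Chervonenkis law of large numbers [19], since balls have VC dimension $d+1=o(N)$.

**Part (a).** The balls of two distinct clusters $C_+$ and $C_-$ are disjoint, so one of them misses the origin. By symmetry, suppose it is the ball $B(c,\rho)$ of $C_+$.

Put $w=c-\frac\Delta2e$ and $s=\|w\|$. Since $c$ is a convex combination of data points, $\langle w,e\rangle\le t$. Also

$$
\rho^2<\|c\|^2=s^2+\Delta\langle w,e\rangle+\frac{\Delta^2}4.
$$

Up to $o(1)$, the fraction of $G_+$ in $C_+$ is the standard Gaussian measure of $B(w,\rho)$.

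If $s\le t$, then $\rho\le s+\Delta/2$. So $B(w,\rho)$ lies in a ball of radius $R$ whose center has norm $t$. By Lemma 6.2, that ball has measure $\Phi(z)+o(1)$.

If $s>t$, then $\rho^2\le s^2+R^2-t^2$. Lemma 6.2 bounds the measure by

$$
\Phi\Big(\frac{R^2-t^2-d}{\sqrt{2d+4s^2}}\Big)+o(1)\le\max\{\Phi(z),1/2\}+o(1).
$$

In both cases the fraction is less than $\theta$ for large $N$.

**Part (b).** Put $m=\lceil\log^2N\rceil$. Let $A_\pm$ consist of the $m$ data points with the largest values of $\pm\langle a_i,e\rangle$.

The number of points of $G_\pm$ whose value exceeds $R-t^{-1/2}$ is binomial. Its mean is $N(1-\Phi(t-t^{-1/2}))$, which has order $\exp(\sqrt t)/t$ and is much larger than $m$. So with high probability all selected values lie in $[R-t^{-1/2},R]$. In particular, $A_+$ and $A_-$ are disjoint.

The components orthogonal to $e$ are standard Gaussian and independent of the selection. Their average over $A_\pm$ has expected squared norm $(d-1)/m\to0$. Let $c_\pm$ be the unweighted centroid of $A_\pm$. Using Gaussian concentration and a union bound over pairs for the diameter, we obtain with high probability

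$$
\|c_\pm\mp Re\|=o(1),\qquad\operatorname{diam}A_\pm\le\sqrt{2d}+O(\sqrt{\log m})=\sqrt{2d}+o(t).
$$

Give the points of each set $A_\pm$ equal weights with total

$$
\rho=\tfrac12\|c_+-c_-\|-\frac1t=R+o(1).
$$

By hypothesis, $R-\sqrt{2d}$ is at least a constant multiple of $R$, and $R\ge t$. Hence $\rho$ exceeds both diameters, and both sets are cohesive. Their balls are disjoint.

Lemma 3.4 now gives distinct clusters that contain all data points in $B(Re,R-\eta)$ and $B(-Re,R-\eta)$, respectively, for a deterministic sequence $\eta\to0$. By Lemma 6.2, each of these balls holds a fraction $\Phi(z')+o(1)$ of its component, where

$$
z'=\frac{(R-\eta)^2-t^2-d}{\sqrt{2d+4t^2}}\ge z-\frac{\eta R}t.
$$

Along a subsequence with $R/t$ bounded, $z'\ge z-o(1)$. Along a subsequence with $R/t\to\infty$, we have $z'\to\infty$ because $d=O(t^2)$. Hence $\liminf\Phi(z')>\theta$. ∎

### 6.2 Consequences

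**Fixed dimension.** If $d$ and $\Delta>0$ are fixed, then $z\to\Delta/2$. The best recoverable fraction tends to $\Phi(\Delta/2)$, the accuracy of the Bayes classifier. For the parameters $d=2$ and $\Delta=4$ used in [11], this limit is $\Phi(2)\approx0.977$. By comparison, two disjoint balls centered at the means cannot both hold more than $1-\exp(-2)\approx0.865$ of their components.

**Fixed separation.** The number of samples needed for this improvement grows very quickly with $d$.

**Corollary 6.3.** Fix $\Delta>0$ and $\theta\in(1/2,\Phi(\Delta/2))$. Let $d,N\to\infty$, and put

$$
\ell=\frac{d^2}{2\big(\Delta-2\Phi^{-1}(\theta)\big)^2}.
$$

If $\limsup(\log N)/\ell<1$, then with high probability no weights recover a fraction $\theta$. If $\liminf(\log N)/\ell>1$, then with high probability some weights do.

*Proof.* In the first case, $\limsup\big(\Delta/2-d/(2t)\big)<\Phi^{-1}(\theta)$. Also,

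$$
z\le\max\Big\{0,\frac\Delta2-\frac d{2t}\Big\}+o(1).
$$

So Theorem 6.1(a) applies along the subsequence with $N\ge d^2$. Along the subsequence with $N<d^2$, apply Theorem 5.1(b) with $m_1=m_2=0$, for which $\Lambda=1/\sqrt2$.

In the second case, $d=O(t)$. Hence $z=\Delta/2-d/(2t)+o(1)$, whose lower limit exceeds $\Phi^{-1}(\theta)$. Theorem 6.1(b) applies. ∎

**Exponentially many samples.** Suppose $d\to\infty$, $\log N\sim\alpha d$ and $\Delta\sim x\sqrt d$, with $\alpha,x>0$. Then $z\to+\infty$ if $x>x_*$ and $z\to-\infty$ if $x<x_*$, where

$$
x_*=2\big(\sqrt{1+2\alpha}-\sqrt{2\alpha}\big).
$$

For $\alpha\ge1/2$, the inequality $x>x_*$ also implies $\lim R^2/(2d)>1$. So $x_*$ is the sharp threshold for every $\theta\in(1/2,1)$.

For $0<\alpha<1/2$, Theorem 6.1 gives failure below $x_*$ and success above $2(\sqrt2-\sqrt{2\alpha})$. We do not determine the threshold in this range.

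### 6.3 Half-moons

Half-moons perturbed by Gaussian noise have positive densities on the plane. The following proposition therefore answers the large-sample form of the half-moon question in [11]: the best weights match the best straight line, and do no better. Its negative half is a direct consequence of the disjoint-ball property of [6, 14].

**Proposition 6.4.** Let $G_\pm$ be drawn from fixed laws $P_\pm$ with positive densities on $\mathbb R^d$. Put

$$
\theta_*=\sup_H\min\{P_+(H),P_-(\mathbb R^d\setminus H)\},
$$

where $H$ ranges over halfspaces. Fix $\theta$ and let $N\to\infty$. If $\theta>\theta_*$, then with high probability no weights recover a fraction $\theta$. If $\theta<\theta_*$, then with high probability some weights do.

*Proof.* The balls of two distinct clusters are separated by a hyperplane. The first claim follows from the uniform law of large numbers for halfspaces.

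For the second claim, an open halfspace is an increasing union of closed balls. So there are disjoint closed balls $B(c_\pm,\rho_\pm)$ with $P_\pm$-measure greater than $\theta$. Choose $\eta>0$ so that they remain disjoint when both radii grow by $2\eta$. With high probability there is a data point within $\eta$ of each center. Use these two points as anchors with weights $\rho_\pm+\eta$. Their balls are disjoint and contain $B(c_\pm,\rho_\pm)$. Apply Lemma 3.4 and the law of large numbers. ∎

The anchors here may have to lie far out in the tails of the noise. The proposition does not settle the question for the particular 500-point dataset of [11].

## 7 Discussion

Unless P = NP, no efficient rule for choosing multiplicative weights can guarantee a Rand index bounded above $1/2$ by a constant on all inputs where perfect weights exist. This holds even if the rule sees the labels. For Gaussian mixtures, simple rules attain the optimal thresholds in the regimes covered above. These rules put almost all the weight on a few points. Their role is to show that the lower bounds are sharp, and we have not tested them numerically.

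Three questions remain.

1. What is the threshold for two Gaussians when $\log N\sim\alpha d$ with $0<\alpha<1/2$?
2. Our reduction uses a growing dimension and an inverse-polynomial margin. Is weight generation hard in fixed dimension?
3. What is the analogue of Theorem 6.1 for three or more components?

## Appendix A. Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* (a) Let $C$ be a cluster, and take $q$ from (2). Neither $x_i$ nor $\sum_{j\notin C}r_jq_{ij}$ depends on the choice of $i\in C$. So $a_i-\sum_{j\in C}r_jq_{ij}$ is the same vector for all $i\in C$. Averaging with weights $r_i$ and using antisymmetry shows that this vector is $c(C)$.

(b) Regard each unmerged point as a cohesive singleton, so that the sets $C_k$ partition the data. Let $X_k$ and $Q_{kl}$ satisfy (2) for the merged instance. Put $x_i=X_k$ for $i\in C_k$. Within each $C_k$, take $q_{ij}$ from (3). For $i\in C_k$ and $j\in C_l$ with $k\ne l$, put $q_{ij}=Q_{kl}$. Then

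$$
a_i-x_i=\big(a_i-c(C_k)\big)+\big(c(C_k)-X_k\big)=\sum_{j\in C_k}r_jq_{ij}+\sum_{l\ne k}\rho(C_l)Q_{kl}=\sum_jr_jq_{ij}.
$$

The other requirements of (2) are inherited, so $x$ is the optimizer. ∎

*Proof of Lemma 3.2.* (a) Take $q_{ij}=(a_i-a_j)/\rho(C)$.

(b) The first inequality follows from (3), because $q_{ii}=0$. Next, take the inner product of (3) with $r_i(a_i-c(C))$ and sum over $i$. With all indices in $C$,

$$
\frac1{\rho(C)}\sum_{i<j}r_ir_j\|a_i-a_j\|^2=\sum_ir_i\|a_i-c(C)\|^2=\sum_{i<j}r_ir_j\langle a_i-a_j,q_{ij}\rangle\le\sum_{i<j}r_ir_j\|a_i-a_j\|.
$$

This is (4). The last assertion follows by bounding one factor in each squared distance below by the smallest distance.

(c) Merge all clusters. By Lemma 3.1, the resulting instance is shattered. If two of the balls met, the corresponding pair of merged points would be cohesive by (a), which is impossible. By (b), each data point lies in the ball of its own cluster, and hence in no other. ∎

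## Appendix B. Proof of Lemma 6.2

*Proof.* By rotation, assume that every coordinate of $w$ equals $s/\sqrt d$. Then

$$
\|g-w\|^2-s^2-d=\sum_{l=1}^d\Big(g_l^2-1-\frac{2s}{\sqrt d}\,g_l\Big).
$$

The summands are independent and identically distributed, with mean zero and variance $2+4s^2/d$. Their third absolute moment is at most an absolute constant times the $3/2$ power of this variance.

Along a sequence with $d\to\infty$, the Berry–Esseen theorem gives the claim, uniformly in $\kappa$.

Along a sequence with $d$ bounded and $s\to\infty$, the term $(\|g\|^2-d)/\sqrt{2d+4s^2}$ tends to zero in probability. The term $-2\langle w,g\rangle/\sqrt{2d+4s^2}$ tends in law to a standard normal variable. Since $\Phi$ is continuous, the distribution functions converge uniformly.

Every sequence with $s\to\infty$ has a subsequence of one of these two kinds, which proves uniformity in $d$. ∎
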